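# RANDOM ENTROPY AND THE CENTRAL LIMIT THEOREM FOR CLASSES OF FUNCTIONS

Claude

*Autonomous unpublished manuscript*

Let $\mathscr F\subset\mathscr L_2(P)$ be a countable class of functions which contains $0$ and is bounded pointwise and in $\mathscr L_1(P)$. Let $\Gamma_n$ be Talagrand's functional $\gamma_1$ of $\mathscr F$ for the random distance $\max_{i\le n}|f(X_i)-g(X_i)|$. We prove that $\mathscr F$ is $P$-Donsker if and only if it is $P$-pregaussian and $\Gamma_n/n^{1/2}\to0$ in probability. This extends the characterizations of Giné and Zinn and of Talagrand from sets to functions, without uniform boundedness. The growth of $E\Gamma_n$ also characterizes all polynomial rates slower than $n^{-1/2}$ in the uniform law of large numbers in mean. For centered classes, a trimmed version of $\Gamma_n$ and a nonrandom term determine the expected supremum of the empirical process at every sample size, up to universal constants. Covering numbers cannot replace $\Gamma_n$: we answer a question of Giné and Zinn in the negative, and construct two bounded pregaussian classes with equivalent random entropies, only one of which is Donsker.

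*Key words and phrases.* Donsker classes, empirical processes, random entropy, generic chaining, laws of large numbers.

**1. Introduction.** Let $X_1,X_2,\dots$ be independent with common law $P$ on $(S,\mathscr S)$, let $P_n$ be the empirical measure, and put $\nu_n=n^{1/2}(P_n-P)$. A class $\mathscr F$ is *$P$-pregaussian* if the centered Gaussian process $G_P$ with the covariance of $\nu_1$ has a tight version in $\ell^\infty(\mathscr F)$. It is *$P$-Donsker* if, in addition, $\nu_n$ converges in law to $G_P$ in that space. The first property depends only on the covariance. We ask what must be added to it to obtain the central limit theorem (CLT).

For a class of sets $\mathscr C$ the answer is known. Let $\Delta^{\mathscr C}_n$ be the number of traces of $\mathscr C$ on $\{X_1,\dots,X_n\}$. Under measurability conditions, Vapnik and Červonenkis (1971) characterized the law of large numbers by $\ln\Delta_n^{\mathscr C}=o_P(n)$. Giné and Zinn (1984, Theorem 5.7) characterized the Donsker classes among the pregaussian ones by a condition on the random $L_1$ entropy. They deduced that $\ln\Delta_n^{\mathscr C}=o_P(n^{1/2})$ is then sufficient, and Talagrand (1988) showed that it is necessary.

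For functions, Giné and Zinn showed that their $L_1$ condition is not necessary (their Example 5.8). They left open whether their necessary condition on the random $L_2$ entropy (Theorem 5.7′) is sufficient.

We show that it is not, and we identify a random entropy which does characterize the CLT. Let

$$\Gamma_n(\mathscr F)=\gamma_1(\mathscr F,d_{n,\infty}),\qquad d_{n,\infty}(f,g)=\max_{i\le n}|f(X_i)-g(X_i)|.$$

For sets, $\Gamma_n$ is of the order of $\ln\Delta_n^{\mathscr C}$. Throughout, classes are countable, contain $0$, and are bounded pointwise and in $\mathscr L_1(P)$. Our main result, Theorem 4.2, states that for $\mathscr F\subset\mathscr L_2(P)$,

$$\mathscr F\text{ is Donsker}\iff\mathscr F\text{ is pregaussian and }\Gamma_n(\mathscr F)=o_P(n^{1/2}).\tag{1.1}$$

For centered classes its quantitative form is

$$\sup_nE\|\nu_n\|_{\mathscr F}\asymp E\|G_P\|_{\mathscr F}+\sup_nn^{-1/2}E\Gamma_n(\mathscr F).\tag{1.2}$$

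Chaining with Bernstein's inequality gives a well known upper bound of this shape, with $\gamma_1$ computed in $L_\infty(P)$ (see Talagrand, 2021). That bound is already infinite for the intervals of $[0,1]$. By (1.2), the supremum norm need only be computed on the sample, and the bound can then be reversed.

The closest earlier results for functions are decomposition theorems. Talagrand (1987b) characterized Donsker classes by the possibility of writing their traces as small $\ell_1$ perturbations of sets which behave well in $\ell_2$; see also Ledoux and Talagrand (1989). Bednorz and Martynek (2022), building on Bednorz and Latała (2014), obtained a decomposition at each sample size. One of its two pieces is a positive empirical process, and such processes were studied further by Park and Pham (2024). Criterion (1.1) involves no decomposition, and it reduces to the combinatorial condition for sets. In a separable Banach space it shows that the CLT for a pregaussian vector is decided by the absolutely convex hull of the sample.

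Section 2 contains the definitions and the known theorems that we use. In Section 3 we prove the upper bound at a fixed sample size. It is proved for a smaller, trimmed functional, for which it is two-sided at every $n$ when the class is centered and square integrable. Section 4 gives the CLT. Necessity is obtained there by randomizing with exponential variables, where Giné and Zinn used Gaussian ones. In Section 5 we remove the Gaussian term for rates slower than $n^{-1/2}$. Section 6 contains the counterexamples.

**2. Preliminaries.** The letters $C,c$ denote positive universal constants which may change from line to line, and $\asymp$ denotes equivalence up to such constants.

(a) *Setting and randomization.* A *class* is a countable set $\mathscr F$ of real measurable functions such that $0\in\mathscr F$, $\sup_{\mathscr F}|f(x)|<\infty$ for every $x$, and $\sup_{\mathscr F}P|f|<\infty$. We write $\|\cdot\|_{\mathscr F}$ for the supremum of the absolute value over $\mathscr F$. Let $\{\varepsilon_i\}$ be a Rademacher sequence independent of $\{X_i\}$, and put

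$$R_n(\mathscr F)=E\Big\|\sum_{i\le n}\varepsilon_if(X_i)\Big\|_{\mathscr F},\qquad\mathscr F'_\delta=\{f-g:f,g\in\mathscr F,\ P(f-g)^2\le\delta\}.$$

The sequence $R_n$ is nondecreasing and subadditive. By symmetrization,

$$\tfrac12nE\|P_n-P\|_{\mathscr F}\le R_n\le2nE\|P_n-P\|_{\mathscr F}+n^{1/2}\|Pf\|_{\mathscr F}.\tag{2.1}$$

2.1. THEOREM (Giné and Zinn, 1984, Theorem 2.14). *A class $\mathscr F\subset\mathscr L_2(P)$ is Donsker if and only if it is totally bounded in $L_2(P)$ and, for all $y>0$,*

$$\lim_{\delta\downarrow0}\limsup_n\Pr\Big\{\Big\|\sum_{i\le n}\varepsilon_if(X_i)\Big\|_{\mathscr F'_\delta}>yn^{1/2}\Big\}=0.$$

*In that case $\lim_{\delta\downarrow0}\limsup_nn^{-1/2}R_n(\mathscr F'_\delta)=0$.*

(b) *Chaining functionals.* A *chaining* of a finite family $T$ in a vector space is a sequence of maps $\pi_k$, $k\ge0$, from $T$ into that space, such that $\pi_0$ is constant and $\pi_k$ takes at most $2^{2^k}$ values. For a seminorm $\|\cdot\|$ and $1\le q\le2$, let

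$$\gamma_q(T,\|\cdot\|)=\inf_{(\pi_k)}\max_{v\in T}\sum_{k\ge0}2^{k/q}\|v-\pi_kv\|.$$

This is equivalent to the usual definition by partitions. For $v\in\mathbb R^n$ let $v^*(r)$ be the $r$th largest of the numbers $|v_i|$, with $v^*(r)=0$ for $r>n$. For $T\subset\mathbb R^n$ let

$$\kappa(T)=\inf_{(\pi_k)}\max_{v\in T}\sum_{k\ge0}2^k(v-\pi_kv)^*(2^k).$$

Thus $\kappa$ is $\gamma_1(\cdot,\ell_\infty)$ with $2^k-1$ coordinates discarded at step $k$. (Separating about $2^k$ large coordinates at step $k$ is a known device; see, e.g., Mendelson, 2016.) For infinite $T$, each functional is defined as the supremum over finite subsets.

Let $\mathscr F(X)=\{(f(X_i))_{i\le n}:f\in\mathscr F\}$. For $2\le p\le\infty$ and $1/p+1/q=1$, define

$$\Gamma_{n,p}=\gamma_q(\mathscr F(X),\ell_p),\qquad\Gamma_n=\Gamma_{n,\infty},\qquad\Gamma_{n,0}=\kappa(\mathscr F(X)).$$

These are nondecreasing in $n$. They are measurable, since for a finite class they are continuous functions of the values $f(X_i)$.

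We let $N_{n,p}(\lambda,\mathscr F)$ be the least number of closed $L_p(P_n)$ balls of radius $\lambda$ which cover $\mathscr F$. Centers are arbitrary; requiring them to lie in $\mathscr F$ costs at most a factor $2$ in $\lambda$. The standard comparison of $\gamma_1$ with covering numbers reads

$$c\sup_{\lambda>0}\lambda\ln N_{n,\infty}(\lambda,\mathscr F)\le\Gamma_n\le C\int_0^\infty\ln N_{n,\infty}(\lambda,\mathscr F)\,d\lambda.\tag{2.2}$$

In particular $\Gamma_n\asymp\ln\Delta_n^{\mathscr C}$ for a class of sets.

2.2. LEMMA. (i) *Each of the above functionals $\varphi$ is increasing in $T$ and satisfies $\varphi(T\pm T')\le3(\varphi(T)+\varphi(T'))$.*

(ii) *For $T\subset\mathbb R^n$ and $2\le p\le\infty$,*

$$\kappa(T)\le2\sup_{v\in T}\|v\|_1,\qquad\kappa(T)\le\gamma_q(T,\ell_p)\le C\big(\gamma_2(T,\ell_2)+\gamma_1(T,\ell_\infty)\big).$$

PROOF. For (i), use $\pi_0\pm\pi_0'$ at step $0$ and $\pi_{k-1}\pm\pi'_{k-1}$ at step $k\ge1$, and note that $(v\pm w)^*(2r)\le v^*(r)+w^*(r)$.

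The first inequality in (ii) follows by taking $\pi_k=0$, and the second from $v^*(r)\le r^{-1/p}\|v\|_p$. For the third, take two chainings and put

$$\delta_k(v)=2^{k/2}\|v-\pi_kv\|_2+2^k\|v-\pi_k'v\|_\infty.$$

On each set where $(\pi_k,\pi_k')$ is constant, let $\pi''_{k+1}$ be a point of that set which minimizes $\delta_k$. Put $\pi_0''=\pi_1''$. Hölder's inequality gives $2^{k/q}\|w\|_p\le\max(2^{k/2}\|w\|_2,2^k\|w\|_\infty)$. Hence $2^{k/q}\|v-\pi''_{k+1}v\|_p\le2\delta_k(v)$, and we sum over $k$. □

Splitting a sample of size $2n$ into halves and using (i), we obtain

$$E\Gamma_{2n,0}\le6E\Gamma_{n,0}.\tag{2.3}$$

(c) *Three known lower bounds.* Let $W$ be the isonormal process on $L_2(P)$. Let $\{\xi_i\}$ be independent standard exponential variables, independent of everything else.

2.3. THEOREM. (i) (Talagrand, 1987a.) *For finite $T\subset L_2(P)$, $\gamma_2(T,L_2(P))\le CE\max_TW$.*

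(ii) (Talagrand, 1994.) *For finite $T\subset\mathbb R^n$,*

$$\gamma_2(T,\ell_2)+\gamma_1(T,\ell_\infty)\le CE\max_{v\in T}\sum_i\varepsilon_i\xi_iv_i.$$

(iii) (Bednorz and Martynek, 2022; Talagrand, 2021, Theorem 6.8.3.) *If the functions in $\mathscr F\subset\mathscr L_2(P)$ are centered, then for each $n$ we have $\mathscr F\subset\mathscr F_1+\mathscr F_2$, where*

$$n^{1/2}\gamma_2(\mathscr F_1,L_2(P))+\gamma_1(\mathscr F_1,L_\infty(P))+E\sup_{f\in\mathscr F_2}\sum_{i\le n}|f(X_i)|\le CR_n(\mathscr F).$$

Part (iii) is used only for the last assertion of Theorem 3.1.

(d) *Codes.* A *code* on a finite set $T$ assigns to each $v$ a label $b(v)$ and a length $\ell(v)\ge0$, in such a way that $\sum e^{-\ell}\le1$, the sum being over the distinct pairs $(b,\ell)$ which occur. We still have a code if the label is replaced by a function of it. Two codes can be combined by pairing the labels and adding the lengths.

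If $Z(b)$ are random variables with $Ee^{Z(b)}\le1$, then $U=\max_v\{Z(b(v))-\ell(v)\}$ satisfies $Ee^U\le1$. Hence

$$EU\le0,\qquad EU^+\le1.\tag{2.4}$$

In Sections 2–5, the scales $s,t$ range over $\{2^j:j\in\mathbb Z\}$.

2.4. LEMMA. *Let $(\pi_k)$ be a chaining of $T$, and let $a_k(v)\ge0$ satisfy $\sum_k2^ka_k(v)\le A<\infty$ for all $v$. Let $k(v,s)$ be the least $k$ with $a_k(v)\le s$, and put*

$$b_s(v)=\pi_{k(v,s)}v,\qquad\ell_s(v)=2^{k(v,s)+1}1_{\{s<A\}}.$$

*Then each $(b_s,\ell_s)$ is a code, $b_s$ is constant for $s\ge A$, and $\sum_ss\ell_s(v)\le12A$.*

PROOF. For $s\ge A$ we have $k(v,s)=0$. For $s<A$ use $\sum_k(2/e^2)^{2^k}<1$. The scales with $k(v,s)=0$ contribute at most $4A$ to the sum. Those with $k(v,s)=k\ge1$ satisfy $s<a_{k-1}(v)$, and contribute at most $2^{k+2}a_{k-1}(v)$. □

Write $M(s,v)=\#\{i:|v_i|>s\}$, and $M_J(s,v)$ when only indices in $J$ are counted. For finite $T\subset\mathbb R^n$, apply the lemma with $a_k(v)=(v-\pi_kv)^*(2^k)$ and $A=2\kappa(T)$. (If $\kappa(T)=0$, then $T$ is a single point.) We obtain codes with

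$$M(s,v-b_s(v))\le\ell_s(v),\qquad\sum_ss\ell_s(v)\le24\kappa(T).\tag{2.5}$$

For $s\ge2\kappa(T)$, $b_s$ is one fixed vector and $\ell_s=0$.

**3. The expected supremum at a fixed sample size.** The nonrandom term in our estimate is

$$D_n(\mathscr F)=\inf_{\mathscr G\subset\mathscr L_2(P)}\Big\{n^{1/2}\gamma_2(\mathscr G,L_2(P))+n\sup_{f\in\mathscr F}\inf_{g\in\mathscr G}P|f-g|\Big\}.$$

If $\mathscr F\subset\mathscr L_2(P)$, taking $\mathscr G=\mathscr F$ and using Theorem 2.3(i) gives

$$D_n(\mathscr F)\le Cn^{1/2}E\|W\|_{\mathscr F}.\tag{3.1}$$

3.1. THEOREM. *For every class $\mathscr F$, every $n$ and $0<u\le\infty$,*

$$E\Big[\Big\|\sum_{i\le n}\varepsilon_if(X_i)\Big\|_{\mathscr F}1_{\{\Gamma_{2n,0}\le u\}}\Big]\le C\big(D_n+E(u\wedge\Gamma_{2n,0})\big).\tag{3.2}$$

*In particular $R_n\le C(D_n+E\Gamma_{n,0})\le C(D_n+E\Gamma_n)$. If the functions in $\mathscr F$ are centered and square integrable, then*

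$$E\Big\|\sum_{i\le n}f(X_i)\Big\|_{\mathscr F}\asymp D_n+E\Gamma_{n,0}.\tag{3.3}$$

For the proof we approximate each $f$ at every scale by a nonrandom function. The errors are small in $P$-mean, and $\Gamma_{2n,0}$ pays for transferring this to the sample.

Let $\psi(x)=1\wedge x^2$. We use the elementary inequalities

$$\psi(x+y)\le2\psi(x)+2\psi(y),\qquad\sum_tt\psi(x/t)\le4|x|,\tag{3.4}$$

$$\psi(x/t)\le36\sum_{s\le t}(s/t)^21_{\{|x|>3s\}},\qquad\sum_{s\le t}(s/t)^21_{\{|x|>s\}}\le\tfrac43\psi(x/t).\tag{3.5}$$

Both inequalities in (3.5) follow by considering the largest $s$ which contributes to the sum.

A *scheme* for a finite class $\mathscr F$ is a family of codes $(\sigma_t,L_t)$ on $\mathscr F$ such that all labels $\sigma_tf$ belong to one finite set of real measurable functions, and $\sigma_t$ is constant on $\mathscr F$ for all large $t$. Put

$$\Phi_f=\sum_tt\,\psi\big((f-\sigma_tf)/t\big).$$

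The *cost* of the scheme at sample size $n$ is $\max_f\{\sum_ttL_t(f)+nP\Phi_f\}$.

The next lemma is a form of the known upper bound for Bernoulli processes by truncated distances (Talagrand, 2021). The formulation is close to the rate-distortion integral of Liu and Zadik (2026). We include a proof.

3.2. LEMMA. *For any scheme and any $x_1,\dots,x_n\in S$,*

$$E\max_f\sum_i\varepsilon_if(x_i)\le22\max_f\Big\{\sum_ttL_t(f)+\sum_i\Phi_f(x_i)\Big\}.$$

PROOF. Identify functions with vectors in $\mathbb R^n$, and write $\Psi_t(f)=\sum_i\psi((f-\sigma_tf)_i/t)$. Choose $t_0$ so large that $\sigma_{t_0}$ is constant and $\|f-\sigma_{t_0}f\|_\infty\le t_0$ for all $f$. For $t\le t_0$, let $u_t(f)$ be $\sigma_{t/2}f-\sigma_tf$ with each coordinate clipped to $[-2t,2t]$. Define $w(f)$ by

$$f=\sigma_{t_0}f+\sum_{t\le t_0}u_t(f)+w(f).$$

Fix $i$. If $|f-\sigma_tf|_i\le t$ for all $t\le t_0$, nothing is clipped and $w(f)_i=0$. Otherwise let $s<t_0$ be the largest scale at which this inequality fails. The terms with $t\ge4s$ are not clipped in coordinate $i$ and telescope, so

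$$|w(f)_i|\le2s+\sum_{t\le2s}2t=10s\,\psi\big((f-\sigma_sf)_i/s\big).$$

Thus $\|w(f)\|_1\le10\sum_tt\Psi_t(f)$.

By (3.4), $\|u_t(f)\|_2^2\le8t^2(\Psi_t(f)+\Psi_{t/2}(f))$. Apply (2.4) to the code $(u_t,L_t+L_{t/2})$ with $Z(u)=\langle\varepsilon,u\rangle/t-\|u\|_2^2/2t^2$. It gives, for all $f$,

$$\langle\varepsilon,u_t(f)\rangle\le t\big(U_t+L_t(f)+L_{t/2}(f)+4\Psi_t(f)+4\Psi_{t/2}(f)\big),$$

where $EU_t\le0$ and $EU_t^+\le1$. Sum over $t\le t_0$, add $\|w(f)\|_1$, and take the maximum and the expectation. The constant vector $\sigma_{t_0}f$ contributes nothing. □

A *random halving* of $\{1,\dots,2n\}$ puts one of $i,n+i$ in $J$ and the other in $J'$, by independent fair choices for $i\le n$. The next lemma takes the place of the square root trick of Le Cam used by Giné and Zinn (1984, Lemma 5.2). It is a variant of the relative deviation argument of Vapnik and Červonenkis, with a margin as in Bartlett (1998).

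3.3. LEMMA. *Let $(b,\ell)$ be a code, with labels in $\mathbb R^{2n}$, on a finite family of vectors $v\in\mathbb R^{2n}$. Suppose that $M(s,v-b(v))\le\ell(v)$ for all $v$. Then there is a function $U$ of the random halving which satisfies* (2.4) *and*

$$M_J(3s,v)\le2M_{J'}(s,v)+6\ell(v)+3U\quad\text{for all }v.$$

*If $\|b(v)\|_\infty\le2s$ for all $v$, then $U\le0$.*

PROOF. For a label $b$ let $I=\{i:|b_i|>2s\}$ and $Z(b)=(|I\cap J|-2|I\cap J'|)/3$. Each pair $\{i,n+i\}$ contributes to $Ee^{Z(b)}$ one of the factors $1$, $e^{-1/3}$ and $(e^{1/3}+e^{-2/3})/2$. All are at most $1$. Define $U$ as in (2.4). For $b=b(v)$ we have

$$M_J(3s,v)\le|I\cap J|+\ell(v),\qquad|I\cap J'|\le M_{J'}(s,v)+\ell(v),$$

and $|I\cap J|\le2|I\cap J'|+3\ell(v)+3U$. These give the inequality. In the last assertion, every $I$ is empty. □

3.4. PROPOSITION. *Suppose that the finite class $\mathscr F$ has a scheme of cost at most $A$ at sample size $n$. Let $\Omega_0$ be an event which depends symmetrically on $X_1,\dots,X_{2n}$. Then*

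$$E\Big[\Big\|\sum_{i\le n}\varepsilon_if(X_i)\Big\|_{\mathscr F}1_{\Omega_0}\Big]\le C\big(A+E[\Gamma_{2n,0}1_{\Omega_0}]\big).$$

PROOF. Fix $X_1,\dots,X_{2n}$, regard functions as vectors in $\mathbb R^{2n}$, and take the codes $(b_s,\ell_s)$ of (2.5). For $s\le t$, apply Lemma 3.3 to the vectors $f-\sigma_tf$, with labels $b_s(f)-\sigma_tf$ and lengths $\ell_s(f)+L_t(f)$. Call the resulting variable $U_{s,t}$. Multiply by $36s^2/t$ and sum over all pairs $s\le t$. By (3.5),

$$\sum_{i\in J}\Phi_f(X_i)\le96\sum_{i\in J'}\Phi_f(X_i)+216\sum_{s\le t}\frac{s^2}t\big(\ell_s(f)+L_t(f)\big)+108\sum_{s\le t}\frac{s^2}tU_{s,t}.$$

Since $\sum_{t:\,t\ge s}s^2/t=2s$ and $\sum_{s:\,s\le t}s^2/t=4t/3$, the middle term is at most $C(\Gamma_{2n,0}+A)$. For all large $s$ we have $U_{s,t}\le0$ for every $t$. So the positive parts in the last sum have summable means, and that sum has mean at most $0$ over the halving.

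Now put

$$V=\max_f\Big\{\sum_{i\le n}\Phi_f(X_i)-96\sum_{i\le n}\Phi_f(X_{n+i})\Big\}.$$

Considering a single $f$ shows that $EV^-\le96A$. The law of the sample, the event $\Omega_0$ and the variable $\Gamma_{2n,0}$ are invariant under the exchanges $X_i\leftrightarrow X_{n+i}$. The preceding paragraph therefore gives

$$E[V^+1_{\Omega_0}]\le C\big(A+E[\Gamma_{2n,0}1_{\Omega_0}]\big).$$

Let $\hat f$ be the first maximizer of $\sum_{i\le n}\Phi_f(X_i)$. Then

$$\max_f\sum_{i\le n}\Phi_f(X_i)\le V^++96\sum_{i\le n}\Phi_{\hat f}(X_{n+i}).$$

The last sum has mean at most $A$, because $\hat f$ is independent of $X_{n+1},\dots,X_{2n}$. It remains to apply Lemma 3.2 conditionally on the sample. Since $0\in\mathscr F$, absolute values cost a factor $2$. □

PROOF OF THEOREM 3.1. We may assume that $D_n<\infty$. Let $A>D_n$, and let $\mathscr F_0\ni0$ be a finite subclass. We can choose functions $g_f$, $f\in\mathscr F_0$, and a chaining of them, equal to the identity for large $k$, such that

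$$nP|f-g_f|\le A,\qquad n^{1/2}\sum_k2^{k/2}\|g_f-\pi_kg_f\|_{L_2(P)}\le A.$$

Apply Lemma 2.4 with $a_k(g)=n^{1/2}2^{-k/2}\|g-\pi_kg\|_{L_2(P)}$, and put $\sigma_tf=b_t(g_f)$ and $L_t(f)=\ell_t(g_f)$. Then $\sum_ttL_t(f)\le12A$. Moreover $nP(g_f-\sigma_tf)^2/t^2$ is at most $L_t(f)$ for $t<A$, and at most $A^2/t^2$ for $t\ge A$. By (3.4), $nP\Phi_f\le8A+28A$.

So $\mathscr F_0$ has a scheme of cost at most $48A$. Apply Proposition 3.4 with $\Omega_0=\{\Gamma_{2n,0}(\mathscr F)\le u\}$, and let $\mathscr F_0\uparrow\mathscr F$ and $A\downarrow D_n$. This proves (3.2). The bound on $R_n$ follows from (2.3) and Lemma 2.2.

For the lower bound in (3.3), take $\mathscr F_1,\mathscr F_2$ from Theorem 2.3(iii). They may be taken countable. The choice $\mathscr G=\mathscr F_1$ gives $D_n\le CR_n$. By Lemma 2.2, almost surely

$$\Gamma_{n,0}\le3\gamma_1(\mathscr F_1,L_\infty(P))+6\sup_{f\in\mathscr F_2}\sum_{i\le n}|f(X_i)|.$$

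Hence $E\Gamma_{n,0}\le CR_n$, and (2.1) completes the proof. □

**4. The central limit theorem.** The untrimmed functional is controlled by the smaller samples. The summation by parts below is that of the multiplier inequality in Giné and Zinn (1984, Lemma 2.9), which they attribute to Pisier and Fernique.

4.1. PROPOSITION. *For every class and $2\le p\le\infty$,*

$$E\Gamma_{n,p}\le C\sum_{k\le n}R_k/k.\tag{4.1}$$

PROOF. By Lemma 2.2(ii) and Theorem 2.3(ii), applied conditionally on the sample,

$$E\Gamma_{n,p}\le CE\Big\|\sum_{i\le n}\xi_i\varepsilon_if(X_i)\Big\|_{\mathscr F}.$$

By exchangeability, the $\xi_i$ may be replaced by their decreasing rearrangement $\xi_{(1)}\ge\dots\ge\xi_{(n)}$. With $\xi_{(n+1)}=0$,

$$\sum_{i\le n}\xi_{(i)}\varepsilon_if(X_i)=\sum_{k\le n}(\xi_{(k)}-\xi_{(k+1)})\sum_{i\le k}\varepsilon_if(X_i).$$

The $k$th spacing is nonnegative, has mean $1/k$, and is independent of the inner sum. □

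4.2. THEOREM. *Let $\mathscr F\subset\mathscr L_2(P)$ be countable, contain $0$, and be bounded pointwise and in $\mathscr L_1(P)$. The following are equivalent.*

(a) *$\mathscr F$ is $P$-Donsker.*

(b) *$\mathscr F$ is $P$-pregaussian and $n^{-1/2}E\Gamma_{n,p}\to0$ for every $p\in\{0\}\cup(2,\infty]$.*

(c) *$\mathscr F$ is $P$-pregaussian and $n^{-1/2}\Gamma_{n,p}\to0$ in probability for some $p\in\{0\}\cup(2,\infty]$.*

PROOF. Assume (a). Then $\mathscr F$ is pregaussian, and by Lemma 2.2(ii) it suffices to treat $p>2$. Given $\eta>0$, Theorem 2.1 provides $\delta>0$ and a finite $\mathscr F_0\subset\mathscr F$ such that

$$\limsup_kk^{-1/2}R_k(\mathscr F'_\delta)\le\eta,\qquad\mathscr F\subset\mathscr F_0+\mathscr F'_\delta.$$

All the $R_k(\mathscr F'_\delta)$ are finite, by monotonicity. So (4.1) gives $\limsup_nn^{-1/2}E\Gamma_{n,p}(\mathscr F'_\delta)\le C\eta$.

Next, $\Gamma_{n,p}(\mathscr F_0)$ is at most $\max_{f\in\mathscr F_0}\|(f(X_i))_{i\le n}\|_p$ times a constant depending on $\#\mathscr F_0$. For every $a>0$,

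$$E\|(f(X_i))_{i\le n}\|_p\le an^{1/p}+\big(nPf^21_{\{|f|>a\}}\big)^{1/2}.$$

Hence $E\Gamma_{n,p}(\mathscr F_0)=o(n^{1/2})$. Lemma 2.2(i) now gives (b), which implies (c).

Assume (c). Then $n^{-1/2}\Gamma_{2n,0}(\mathscr F)\to0$ in probability. We can realize $W(f)$ as $G_P(f)+gPf$, with $g$ an independent standard normal variable. Thus $W$ has bounded, $L_2(P)$-uniformly continuous paths on $\mathscr F$. By Sudakov's inequality $\mathscr F$ is totally bounded in $L_2(P)$. By the integrability of Gaussian suprema, $\omega(\delta):=E\|W\|_{\mathscr F'_\delta}\to0$ as $\delta\downarrow0$.

Lemma 2.2(i) gives $\Gamma_{2n,0}(\mathscr F'_\delta)\le6\Gamma_{2n,0}(\mathscr F)$. Apply (3.1) and (3.2) to $\mathscr F'_\delta$ with $u=\eta n^{1/2}$. By Markov's inequality,

$$\Pr\Big\{\Big\|\sum_{i\le n}\varepsilon_if(X_i)\Big\|_{\mathscr F'_\delta}>yn^{1/2}\Big\}\le\Pr\{6\Gamma_{2n,0}(\mathscr F)>\eta n^{1/2}\}+\frac{C(\omega(\delta)+\eta)}y.$$

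Let $n\to\infty$, then $\eta\downarrow0$, then $\delta\downarrow0$. Theorem 2.1 gives (a). □

4.3. COROLLARY. *Relation* (1.2) *holds for every class of centered, square integrable functions.*

PROOF. The upper bound follows from (2.1), (3.1) and Theorem 3.1. The finite dimensional CLT and Fatou's lemma give $E\|G_P\|_{\mathscr F}\le\sup_nE\|\nu_n\|_{\mathscr F}$. Finally, (4.1) gives $E\Gamma_n\le Cn^{1/2}\sup_kk^{-1/2}R_k$, and we use (2.1) again. □

From (2.2) and Theorem 4.2 we obtain conditions on ordinary covering numbers.

4.4. COROLLARY. *For a pregaussian class to be Donsker, it is sufficient that $\int_0^\infty\ln N_{n,\infty}(\lambda,\mathscr F)\,d\lambda=o_P(n^{1/2})$, and necessary that $\sup_\lambda\lambda\ln N_{n,\infty}(\lambda,\mathscr F)=o_P(n^{1/2})$.*

For sets both conditions read $\ln\Delta^{\mathscr C}_n=o_P(n^{1/2})$, so we recover the criterion of Giné and Zinn and of Talagrand.

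4.5. REMARK. If $|f|\le1$ for all $f\in\mathscr F$, Lemma 2.2 gives

$$\Gamma_{n,0}\le C\inf_{\lambda>0}\{n\lambda+\ln N_{n,1}(\lambda,\mathscr F)\}.$$

So the case $p=0$ of Theorem 4.2 contains the sufficient condition (5.15) of Giné and Zinn. In their Example 5.8, where that condition fails, we have $\ln N_{n,\infty}(\lambda)\le C\min(1/\lambda,\,n\ln(3/\lambda))$ for $\lambda\le1$. Hence $\Gamma_n=O(\ln n)$ there.

4.6. COROLLARY. *Let $X$ be a centered pregaussian random vector in a separable Banach space, and let $B^*$ be the dual unit ball. Then $X$ satisfies the CLT if and only if*

$$n^{-1/2}\gamma_1\big(B^*,\max_{i\le n}|\langle\,\cdot\,,X_i\rangle|\big)\to0\quad\text{in probability}.$$

*Suppose that $X$ satisfies the CLT and that $Y$ is centered and pregaussian in the same space. Suppose also that, for some integer $L$, the samples can be coupled for each $n$ so that*

$$\Pr\{Y_1,\dots,Y_n\in L\,\mathrm{absconv}(X_1,\dots,X_{Ln})\}\to1.$$

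*Then $Y$ satisfies the CLT.*

PROOF. Apply Theorem 4.2 to a countable weak\* dense subset of $B^*$ containing $0$. On the event in the second assertion, the trace of this class on $Y_1,\dots,Y_n$ is the image of its trace on $X_1,\dots,X_{Ln}$ under a linear map of norm at most $L$ between $\ell_\infty$ spaces. Such a map multiplies $\gamma_1$ by at most $L$. □

**5. Rates in the law of large numbers.** The term $D_n$ can be replaced by the random entropies of smaller samples. Giné and Zinn (1984, Lemma 2.24) used an idea of this kind to bound the $L_2(P)$ entropy.

5.1. THEOREM. *For every class $\mathscr F$,*

$$R_n\le C\sum_{m\in\{1,4,16,\dots\},\ m\le n}(n/m)^{1/2}E\Gamma_{m,0}.\tag{5.1}$$

*Consequently, if $0\le\beta<1/2$ and $p\in\{0\}\cup[2,\infty]$, then*

$$E\|P_n-P\|_{\mathscr F}=O(n^{-\beta})\iff E\Gamma_{n,p}=O(n^{1-\beta}),$$

*and the same holds with $o$ in place of $O$.*

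5.2. LEMMA. *Let $\mathscr F$ be finite and $E\Gamma_{m,0}<\infty$. There are nonrandom codes $(e_s,h_s)$ on $\mathscr F$, with $e_s$ constant for large $s$, and numbers $H_s(f)\ge h_s(f)$, such that $\sum_ssH_s(f)\le CE\Gamma_{m,0}$ and*

$$mP\{|f-g|>6s\}\le H_s(f)+H_s(g)\quad\text{whenever }e_s(f)=e_s(g).$$

PROOF. Take a sample of size $2m$ and an independent random halving. The two halves are independent samples of size $m$. Let $Y$ be the half indexed by $J'$. Let $(b_s,\ell_s)$ be the codes (2.5) for the whole sample, chosen before the halving, and let $(e_s,h_s)$ be those for $Y$. These choices can be made measurably: only finitely many steps of a chaining matter for $\kappa$, and when $\kappa>0$ the centers may be taken rational.

Apply Lemma 3.3 at scale $2s$ to the differences $f-g$, with labels $b_s(f)-b_s(g)$ and lengths $\ell_s(f)+\ell_s(g)$. This gives

$$M_J(6s,f-g)\le2M_{J'}(2s,f-g)+6\ell_s(f)+6\ell_s(g)+3U_s^+.$$

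Given the whole sample, $U_s^+$ has mean at most $1$, and it vanishes for $s\ge2\Gamma_{2m,0}$. If $e_s(f)=e_s(g)$, then $M_{J'}(2s,f-g)\le h_s(f)+h_s(g)$.

Take conditional expectations given $Y$. The required inequalities hold almost surely with

$$H_s(f)=2h_s(f)+E[6\ell_s(f)+2U_s^+\mid Y].$$

By (2.5) and (2.3), $E\max_f\sum_ssH_s(f)\le CE\Gamma_{m,0}$. Fix a value of $Y$ for which all the inequalities hold and this maximum does not exceed its mean. □

PROOF OF THEOREM 5.1. We may assume that $\mathscr F$ is finite and that the sum in (5.1), denoted by $\Sigma$, is finite. Since $R_n$ is monotone and subadditive, we may also assume that $n$ is a power of $4$. Let $m$ range over $1,4,\dots,n$, and take $e_s^m,h_s^m,H_s^m$ from Lemma 5.2.

For a scale $t$ put $s_m=t(m/n)^{1/2}$, and define

$$L_t(f)=\sum_mh^m_{s_m}(f),\qquad\bar H_t(f)=\sum_mH^m_{s_m}(f).$$

Then $\sum_ttL_t(f)\le\sum_tt\bar H_t(f)\le C\Sigma$. On each set where the label $(e^m_{s_m})_m$ is constant, let $\sigma_t$ be a member of that set which minimizes $\bar H_t$. The codes $(\sigma_t,L_t)$ form a scheme.

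Let $F=\max_{f,g}|f-g|$ and $v=f-\sigma_tf$. By considering the largest $m$, if any, with $|v|>6s_m$, we see that

$$\psi(v/t)\le\min\Big(\frac{F^2}{t^2},\frac{36}n\Big)+144\sum_m\frac mn1_{\{|v|>6s_m\}}.$$

Also $\sum_mmP\{|v|>6s_m\}\le\bar H_t(f)+\bar H_t(\sigma_tf)\le2\bar H_t(f)$. Using (3.4) for the first term, we obtain

$$nP\Phi_f\le24n^{1/2}PF+288\sum_tt\bar H_t(f).$$

Since $F(X_1)\le2\Gamma_{1,0}$, the scheme has cost at most $C\Sigma$. Proposition 3.4 and (2.3) give (5.1).

The equivalences follow by summing in (4.1) and (5.1), and using (2.1) and Lemma 2.2(ii). The sum in (5.1) is dominated by its last terms because $1-\beta>1/2$. □

For $\beta=0$ and a uniformly bounded class, (2.2) and dominated convergence turn the condition $E\Gamma_n=o(n)$ into that of Vapnik and Červonenkis (1981): $E\ln N_{n,\infty}(\lambda,\mathscr F)=o(n)$ for every $\lambda>0$.

**6. Covering numbers do not characterize the CLT.** In this section $P$ is Lebesgue measure on $[0,1)$. At sample size $n$ write

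$$S_2(\mathscr F)=\sup_{\lambda>0}\lambda\big(\ln N_{n,2}(\lambda,\mathscr F)\big)^{1/2},\qquad S_\infty(\mathscr F)=n^{-1/2}\sup_{\lambda>0}\lambda\ln N_{n,\infty}(\lambda,\mathscr F).$$

The question at the end of Section 5 of Giné and Zinn (1984) is whether a pregaussian class must be Donsker when $ES_2(\mathscr F'_{\varepsilon/\sqrt n})\to0$ for all $\varepsilon>0$. The example below rests on the logarithmic gap between $\ell_1$ and weak $\ell_1$.

6.1. THEOREM. *There is a countable pregaussian class $\mathscr G$ of functions with values in $[0,1]$ which is not Donsker, although for every $\varepsilon>0$*

$$ES_2(\mathscr G'_{\varepsilon/\sqrt n})=O(1/\ln n),\qquad ES_\infty(\mathscr G)=O(1/\ln n).$$

PROOF. For $m\ge1$ and $1\le k\le m$, put $n_m=2^{8m}$ and $d_k=d_{m,k}=4^k16^m$. Choose disjoint intervals $I_{m,k}$ of length $d_{m,k}/n_m$; their total length is at most $4/9$. Cut each $I_{m,k}$ into *cells* of length $n_m^{-4}$. Let $\mathscr G_m$ consist of the functions

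$$m^{-1}\sum_{k\le m}4^{-k}1_{A_k},$$

where $A_k$ is a union of at most $d_k$ cells of $I_{m,k}$. Put $\mathscr G^r=\bigcup_{m\ge r}\mathscr G_m$ and $\mathscr G=\mathscr G^1$. Since $\ln\#\mathscr G_m\le\sum_kd_k\ln(1+n_m^4)$,

$$\ln\big(1+\#(\mathscr G\setminus\mathscr G^r)\big)\le C2^{7r}.\tag{6.1}$$

*The class is pregaussian.* We have $\|W\|_{\mathscr G_m}\le16^m\max|W(1_I)|$, where $I$ runs over the cells of block $m$. By fourth moments, this maximum has mean at most $(3n_m^{-4})^{1/4}$. Hence $\sum_mE\|W\|_{\mathscr G_m}<\infty$. So $\mathscr G$ is a sequence tending to $0$ in $L_2(P)$ along which $W$ tends to $0$ almost surely, and it is therefore pregaussian.

*The class is not Donsker.* Let $n=n_m$. By Chebyshev's inequality, with probability tending to $1$, each $I_{m,k}$ contains at least $d_k/2$ sample points. Choose $A_k$ to contain that many. The resulting $f$ has $P_nf\ge n^{-1/2}/2$ and $Pf^2\le Pf\le n^{-7/2}$. Thus $\nu_n$ is not asymptotically equicontinuous at $0$.

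*Entropy of one block.* Fix $n$ and $m$, and put $\rho=n/n_m$. Let $O_k$ be the number of cells of $I_{m,k}$ which meet the sample, and let $w=\max_kO_k/d_k$. Let $\mu$ be the largest number of sample points in a cell of block $m$, or $1$ if there are none. Then

$$w\le n_m^3,\qquad Ew^2\le2\rho^2+16^{-m}\rho,\qquad E\mu\le1+\rho/n_m.\tag{6.2}$$

For the second bound, note that $O_k$ is at most a binomial variable with mean $\rho d_k$, and sum the variances. For the third, $(\mu-1)^2$ is at most the number of ordered pairs of sample points sharing a cell, whose mean is at most $n^2n_m^{-4}$.

The sets $A_k$ have at most $\sum_{j\le d_k}\binom{O_k}j\le(1+w)^{2d_k}$ traces on the sample. So the sums of the first $k$ terms have at most $(1+w)^{3d_k}$ traces. Deleting the terms of index $k$ or more changes a function by at most $x_k$ in $L_\infty(P_n)$ and by at most $y_k$ in $L_2(P_n)$, where

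$$x_k=m^{-1}4^{-k},\qquad y_k^2=\tfrac43n^{-1}m^{-2}\mu(w\wedge1)16^m4^{-k}.$$

Put $x_{m+1}=y_{m+1}=0$. If $x_{k+1}\le\lambda<x_k$, then $\ln N_{n,\infty}(\lambda,\mathscr G_m)\le3d_k\ln(1+w)$, and for $\lambda\ge x_1$ one ball suffices. The same holds in $L_2(P_n)$ with $y_k$. Therefore $S_\infty(\mathscr G_m)+S_2(\mathscr G_m)\le Z_m/m$, where

$$Z_m=3\rho^{-1/2}\ln(1+w)+2\big(\rho^{-1}\mu(w\wedge1)\ln(1+w)\big)^{1/2}.$$

If $\rho\le1$, use $\ln(1+w)\le w$. If $\rho>1$, use $E\ln(1+w)\le\min(\ln(1+2\rho),Cm)$. In both cases (6.2) and the Cauchy–Schwarz inequality give

$$EZ_m\le C\big((\rho\wedge\rho^{-1})^{1/4}+4^{-m}\big).$$

Hence $\Lambda_n:=1+\sum_mZ_m$ satisfies $\sup_nE\Lambda_n<\infty$.

*Entropy of the union.* Each $\mathscr G_m$ contains $0$, and all balls of radius $\lambda$ containing $0$ lie in one ball of radius $2\lambda$. Thus

$$N_{n,p}(2\lambda,\mathscr G^r)\le1+\sum_{m\ge r}\big(N_{n,p}(\lambda,\mathscr G_m)-1\big)\le\prod_{m\ge r}N_{n,p}(\lambda,\mathscr G_m).$$

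It follows that

$$S_2(\mathscr G^r)+S_\infty(\mathscr G^r)\le2\Lambda_n/r.\tag{6.3}$$

With $r=\lceil(\log_2n)/28\rceil$, (6.1) and (6.3) give the bound on $ES_\infty(\mathscr G)$.

A nonzero $f\in\mathscr G_m$ differs from every other member $g$ of $\mathscr G$ on a cell of block $m$. So $P(f-g)^2\ge m^{-2}16^{-m}n_m^{-4}\ge2^{-38m}$. For large $n$ we therefore have $\mathscr G'_{\varepsilon/\sqrt n}\subset\mathscr G^r-\mathscr G^r$ with $r\ge c\ln n$. Since $N_{n,2}(2\lambda,\mathscr G^r-\mathscr G^r)\le N_{n,2}(\lambda,\mathscr G^r)^2$, (6.3) gives the remaining bound. □

6.2. REMARK. The order $1/\ln n$ for $S_2$ cannot be improved. Let $\mathscr F$ be pregaussian and bounded by $1$. Dudley's entropy bound, stopped at radius $1/n$, gives conditionally on the sample

$$n^{-1/2}E_\varepsilon\Big\|\sum_{i\le n}\varepsilon_if(X_i)\Big\|_{\mathscr F'_{1/\sqrt n}}\le C\big(n^{-1/2}+S_2(\mathscr F'_{1/\sqrt n})\ln n\big).$$

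If $S_2(\mathscr F'_{1/\sqrt n})=o_P(1/\ln n)$, then $\mathscr F$ is Donsker by Theorem 3.2 of Giné and Zinn (1984).

Our last result shows that the numbers $N_{n,p}(\lambda,\mathscr F)$, known up to the usual equivalence for all $\lambda$ and all $p\ge1$, do not decide whether a pregaussian class is Donsker.

6.3. THEOREM. *There are countable pregaussian classes $\mathscr K\subset\mathscr H$ of functions with values in $[0,1]$, and random variables $\Lambda'_n\ge1$ with $\sup_nE\Lambda_n'<\infty$, such that $\mathscr K$ is Donsker, $\mathscr H$ is not, and with probability tending to $1$,*

$$\ln N_{n,p}(\Lambda_n'\lambda,\mathscr H)\le C\ln N_{n,p}(\lambda,\mathscr K)\quad\text{for all }\lambda>0\text{ and }1\le p\le\infty.$$

PROOF. Call a pair of integers $1\le i\le j$ admissible if $a_{ij}:=2^{j/2-i}/i\le1$. This forces $j\le4i$. For such a pair, consider the first $2^i$ dyadic intervals of length $2^{-j}$. Let $\mathscr K_{ij}$ consist of the functions $a_{ij}1_A$, where $A$ is a union of some of them. Put $\mathscr K=\bigcup\mathscr K_{ij}$ and $\mathscr H=\mathscr K\cup\mathscr G$.

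The Rademacher supremum over $\mathscr K_{ij}$ is at most

$$Y_{ij}=a_{ij}\sum_I\Big|\sum_{l\le n}\varepsilon_l1_I(X_l)\Big|,$$

where $I$ runs over these intervals. We have $EY_{ij}\le n^{1/2}/i$, and $\operatorname{Var}Y_{ij}\le n2^{-i}/i^2$ by the Efron–Stein inequality. Thus, for every $n$,

$$n^{-1/2}E\sup_{i\ge r,\,j}Y_{ij}\le\frac1r+\Big(\sum_{i\ge r}\frac4i2^{-i}\Big)^{1/2}.$$

The right side tends to $0$ as $r\to\infty$. Since $\mathscr K$ is a sequence tending to $0$ in $L_2(P)$, Theorem 2.1 shows that it is Donsker. Then $W$ tends to $0$ along both $\mathscr K$ and $\mathscr G$, so $\mathscr H$ is pregaussian. It is not Donsker, because it contains $\mathscr G$.

Let $n\ge2$ and $\theta=\min(1,2/p)$, and put

$$u_i=2^{-i/2}/i,\qquad v_i=\min(1,n^{1/2}2^{-i}/i),\qquad z_i=u_i^\theta v_i^{1-\theta}.$$

Use (6.1) and (6.3) with $r=\lceil i/7\rceil$. They give a covering of $\mathscr G$ by $\exp(C2^i)$ balls of radius $14\Lambda_nu_i$ in $L_2(P_n)$, and one by $\exp(C2^i)$ balls of radius $14\Lambda_nv_i$ in $L_\infty(P_n)$. Intersecting the two coverings and using Hölder's inequality, we obtain

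$$\ln N_{n,p}(28\Lambda_nz_i,\mathscr G)\le C2^i.\tag{6.4}$$

For an admissible pair with $2^j\le n$, call one of its intervals *good* if it contains at least $n2^{-j-1}$ sample points. Each is good with probability at least $1/8$, by the Paley–Zygmund inequality. These events are negatively correlated, since multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). So the probability that fewer than $2^{i-4}$ intervals are good is at most $2^{8-i}$. For a fixed pair it also tends to $0$ as $n\to\infty$. By dominated convergence, with probability tending to $1$, every admissible pair with $2^j\le n$ has at least $2^{i-4}$ good intervals. We work on this event.

A set of $d$ elements has at least $e^{d/8}$ subsets at mutual Hamming distance greater than $d/4$. Hence $\mathscr K_{ij}$ contains at least $\exp(2^{i-7})$ functions at mutual $L_p(P_n)$ distance at least $2^{-7}a_{ij}2^{(i-j)/p}$.

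Suppose that $2^i\le n$. If $p\le2$, take $j=i$, so that $a_{ij}2^{(i-j)/p}=z_i$. If $p>2$, take the largest admissible $j$ with $2^j\le n$. Then $a_{ij}\ge2^{-1/2}v_i$ and $a_{ij}2^{(i-j)/p}=u_i^\theta a_{ij}^{1-\theta}$. In both cases

$$\ln N_{n,p}(2^{-9}z_i,\mathscr K)\ge2^{i-7}.\tag{6.5}$$

Put $\Lambda_n'=2^{14}\Lambda_n$. If $\lambda>2^{-9}z_1$, then $\Lambda'_n\lambda\ge1$ and one ball covers $\mathscr H$. Otherwise let $i$ be the largest index with $2^i\le n$ and $\lambda\le2^{-9}z_i$. By (6.5), $\ln N_{n,p}(\lambda,\mathscr K)\ge2^{i-7}$.

If $2^{i+1}\le n$, then $\lambda>2^{-9}z_{i+1}$, and (6.4) gives $\ln N_{n,p}(\Lambda_n'\lambda,\mathscr G)\le C2^i$. If $2^{i+1}>n$, the same bound holds because $\mathscr G$ has at most $2^n$ traces: its members take at most two values at any given point. Adding the covering numbers of $\mathscr G$ and $\mathscr K$ completes the proof. □

## REFERENCES

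BARTLETT, P. L. (1998). The sample complexity of pattern classification with neural networks: the size of the weights is more important than the size of the network. *IEEE Trans. Inform. Theory* **44** 525–536.

BEDNORZ, W. and LATAŁA, R. (2014). On the boundedness of Bernoulli processes. *Ann. of Math.* **180** 1167–1203.

BEDNORZ, W. and MARTYNEK, R. (2022). The suprema of infinitely divisible processes. *Ann. Probab.* **50** 397–417.

GINÉ, E. and ZINN, J. (1984). Some limit theorems for empirical processes. *Ann. Probab.* **12** 929–989.

JOAG-DEV, K. and PROSCHAN, F. (1983). Negative association of random variables with applications. *Ann. Statist.* **11** 286–295.

LEDOUX, M. and TALAGRAND, M. (1989). Comparison theorems, random geometry and some limit theorems for empirical processes. *Ann. Probab.* **17** 596–631.

LIU, J. and ZADIK, I. (2026). A Bayesian proof of the Bernoulli theorem. arXiv:2608.11031.

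MENDELSON, S. (2016). Upper bounds on product and multiplier empirical processes. *Stochastic Process. Appl.* **126** 3652–3680.

PARK, J. and PHAM, H. T. (2024). On a conjecture of Talagrand on selector processes and a consequence on positive empirical processes. *Ann. of Math.* **199** 1293–1321.

TALAGRAND, M. (1987a). Regularity of Gaussian processes. *Acta Math.* **159** 99–149.

TALAGRAND, M. (1987b). Donsker classes and random geometry. *Ann. Probab.* **15** 1327–1338.

TALAGRAND, M. (1988). Donsker classes of sets. *Probab. Theory Related Fields* **78** 169–191.

TALAGRAND, M. (1994). The supremum of some canonical processes. *Amer. J. Math.* **116** 283–325.

TALAGRAND, M. (2021). *Upper and Lower Bounds for Stochastic Processes: Decomposition Theorems*, 2nd ed. Springer, Cham.

VAPNIK, V. N. and ČERVONENKIS, A. JA. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* **16** 264–280.

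VAPNIK, V. N. and ČERVONENKIS, A. JA. (1981). Necessary and sufficient conditions for the uniform convergence of means to their expectations. *Theory Probab. Appl.* **26** 532–553.
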